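\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Multi-stage Moving Target Defense against Real-time Attackers: Exact Attack Set and Detection Rates in the DC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-stage moving target defense (MMTD) exposes false data injection attacks by running a power grid through a sequence of secret line reactances. Its guarantees assume that the attacker holds the injected vector fixed, although an attacker who controls the meters sees the effect of each perturbation before the operator does. This paper determines what MMTD achieves against arbitrary attackers who read and rewrite all measurements in real time. We consider the DC model with a flow meter on every line, Gaussian noise of level $\sigma$, injections that are steady during the defense, and a nondegenerate operating point (almost every one is). For every $\sigma>0$ we find the exact set of undetectable attacks. Beyond the classical ones, the attacker can only multiply the flows of each 2-connected block by a factor in $[-1,1]$. One randomized strategy detects all other attacks. Suppose also that the perturbations keep the flows on the device lines nonzero. Then, except in one boundary case, the best error exponent against a detectable attack behaves as $\sigma\to0$ in one of three ways: it is $d\log(1/\sigma)+O(1)$ for an integer $d\ge1$, it tends to an explicit positive constant, or it is $\exp(-\Theta(1/\sigma^2))$. On a 2-connected grid, the first regime covers all attacks other than a common scaling if and only if the device lines contain both a spanning tree and a cut. The spanning-tree deployments that are complete in one stage against fixed attacks are exactly those on which the third regime occurs.
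\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{alse} data injection (FDI) attacks mislead the state estimator of a power grid with measurements that are consistent with the network equations \cite{liu}. Moving target defense (MTD) changes those equations in secret, using distributed flexible AC transmission system (D-FACTS) devices to perturb line reactances \cite{morrow,rahman}. Wang \textit{et al.} \cite{wang} proposed multi-stage MTD (MMTD), which applies several perturbations in quick succession and then returns to the economic setting. They proved that, in a grid without single-line cuts, MMTD can detect every FDI attack if and only if the devices cover a spanning tree.

That guarantee concerns an attacker who adds the same vector in every stage. More generally, MTD is usually justified by the long time an attacker needs to learn a new measurement matrix \cite{survey,xu}. However, a perturbation changes the line flows at once, and the new flows pass through the attacker on their way to the control center. This leaves two problems.

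1) \textbf{It is not known which attacks remain possible when the attacker reacts.} The attacker does not need to learn the reactances. It only needs to turn the true readings into plausible false ones. Detecting any particular family of attacks does not exclude a better transformation.

2) \textbf{It is not known how quickly such an attacker can be detected, or where the devices should be placed.} The economic case for MMTD requires few stages, and \cite{wang} leaves the reduction of detection delay to future work. The rank criteria used for deployment ignore how much the flows reveal about the perturbation.

We address both problems in the DC model, with a flow meter on every line, Gaussian noise of level $\sigma$, and steady injections during the defense. The attacker knows the grid, the true injections and the defense strategy. It reads and rewrites every meter and has unlimited computing power. Only the realized device settings are secret. The operating point must satisfy nondegeneracy conditions that hold for almost all reactances and injections. Our contributions are the following.

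\begin{itemize}
\item We find the exact set of undetectable attacks for every topology, deployment and $\sigma>0$ (Theorem~\ref{thm:set}). Reacting in real time gives the attacker one scaling factor in $[-1,1]$ per block of the grid, and nothing else. This holds even for deployments on which, without noise, the attacker could forge anything.

\item We determine the best error exponent, over all adaptive defenses, as $\sigma\to0$ (Theorem~\ref{thm:rates}). Here we also assume that the flows on device lines stay nonzero. The exponent of a detectable attack grows logarithmically, tends to an explicit positive constant, or is exponentially small in $1/\sigma^2$. In one boundary case we obtain only bounds. A cut criterion identifies the first regime (Theorem~\ref{thm:cut}).

\item For 2-connected grids we show that a spanning-tree deployment has no attacks in the slow regime exactly when it is \emph{not} complete in one stage in the classical sense (Corollary~\ref{cor:tree}). Given such a tree and one trusted nonzero injection, two stages reject any compact set of false injection vectors with probability tending to one as $\sigma\to0$ (Corollary~\ref{cor:complete}).
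\end{itemize}

Section~\ref{sec:pre} gives the model and related work. Section~\ref{sec:idea} presents an example and the attack framework. Section~\ref{sec:cap} derives the attack set and the detection rates. Section~\ref{sec:impl} turns them into a deployment rule and a detector. Section~\ref{sec:disc} discusses examples and limitations, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\partial$ for the Jacobian and $\KL$ for relative entropy. Logarithms are natural. The positive constants $c,C$ may change from line to line. They may depend on the grid and the attack, but not on the noise level or the number of stages.

\subsection{State Estimation and FDI Attacks}

The grid is a connected graph with $n+1$ buses and $m$ oriented lines. Let $A\in\R^{m\times n}$ be its incidence matrix without the reference bus. Let $G\in\R^{(m-n)\times m}$ be the loop matrix of a set of fundamental cycles. Then $\ker G=\col(A)$ and $\ker A^\T=\col(G^\T)$.

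For reactances $x$ and injections $p\in\R^n$, the flow vector $z^p(x)$ is the solution of Kirchhoff's laws
\begin{equation}\label{eq:kirchhoff}
A^\T z=p,\qquad GXz=0,\qquad X=\diag(x).
\end{equation}
Thus $z=H(x)\theta$, where $H(x)=X^{-1}A$ and $\theta$ is the vector of bus angles. The normalized meter readings are
\begin{equation}\label{eq:meter}
y=Wz^p(x)+\sigma w,\qquad w\sim\mathcal N(0,I),
\end{equation}
where the positive diagonal matrix $W$ gives the relative accuracy of the meters. A classical FDI attack adds to the flows a vector $a\in\col(H(x_0))$, where $x_0>0$ is the nominal reactance vector.

\subsection{Multi-stage Moving Target Defense}

Let $D$ be the set of device lines. The reactance of a single-line cut does not enter \eqref{eq:kirchhoff}. We therefore delete such lines from $D$, and assume that $D$ is still nonempty. The feasible settings form the box $\Omega$ given by
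\[
|x_l-x_{0,l}|\le\tau x_{0,l}\quad(l\in D),\qquad x_l=x_{0,l}\quad(l\notin D),
\]
where $0<\tau<1$. We regard $x$ as a variable in $\R^D$ or $\C^D$.

A fixed attack survives the settings $x_1,\dots,x_k$ if it lies in $\bigcap_{t=0}^k\col(H(x_t))$. The defense is called \emph{complete} if this space is zero \cite{tian,wang}.

\begin{definition}
Two lines belong to the same \emph{block} if they lie on a common cycle. For a block $B$, let $D_B=D\cap B$. The block is \emph{masked} if $D_B$ contains a cut of the grid, and \emph{exposed} otherwise.
\end{definition}

The blocks partition the lines that are not single-line cuts. The signed indicator of a cut lies in $\ker G$, and the support of every nonzero vector of $\ker G$ contains a cut. Hence $B$ is exposed if and only if the columns of $G$ indexed by $D_B$ are independent.

Call a complex vector $x$ \emph{regular} if $GXG^\T$ is invertible. Every positive $x$ is regular. For regular $x$, equations \eqref{eq:kirchhoff} have a unique solution, which is rational in $x$ and linear in $p$. Put
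\[
\Gamma(x)=G^\T(GXG^\T)^{-1}G,\qquad Z^p(x)=\diag(z^p(x)).
\]
Then $\ker\Gamma(x)=\ker G$. Since each cycle lies in one block, $\Gamma_{lj}(x)=0$ unless $l$ and $j$ are in the same block. We use the following standard sensitivity formulas.

\begin{lemma}\label{lem:net}
Let $x$ and $\tilde x$ be regular.

(a) We have
\begin{align}
z^p(\tilde x)-z^p(x)&=-\Gamma(\tilde x)(\tilde X-X)z^p(x)\label{eq:id1}\\
&=-\Gamma(x)(\tilde X-X)z^p(\tilde x).\label{eq:id2}
\end{align}
In particular, $\partial z^p(x)\delta=-\Gamma(x)Z^p(x)\delta$.

(b) If $l\in D$ and $1+t\Gamma_{ll}(x)\ne0$, then $x+te_l$ is regular and
\begin{equation}\label{eq:one}
z^p(x+te_l)=z^p(x)-\frac{t\,z^p_l(x)}{1+t\Gamma_{ll}(x)}\,\Gamma(x)e_l .
\end{equation}

(c) If $z^q(x_0)=\lambda z^p(x_0)$ on $D_B$, then the restriction of $z^q(x)-\lambda z^p(x)$ to $B$ does not depend on $x$.
\end{lemma}

\begin{IEEEproof}
The difference in (a) lies in $\ker A^\T$, so it equals $G^\T u$ for some $u$. Then
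\[
0=G\tilde Xz^p(\tilde x)=G(\tilde X-X)z^p(x)+G\tilde XG^\T u,
\]
which gives \eqref{eq:id1}. Exchanging $x$ and $\tilde x$ gives \eqref{eq:id2}. In (b), the determinant of $GXG^\T$ is multiplied by $1+t\Gamma_{ll}(x)$. Solving row $l$ of \eqref{eq:id2} for $z^p_l(\tilde x)$ then gives \eqref{eq:one}. For (c), apply \eqref{eq:id1} to $q-\lambda p$ with base point $x_0$, and use the block structure of $\Gamma$.
\end{IEEEproof}

\subsection{Related Work}

Rank and spanning-tree conditions for detecting attacks built from an outdated matrix were developed in \cite{tian,zhang,li}, and for several stages in \cite{wang}. Xu \textit{et al.} \cite{xu} studied the worst such attack under noise. Sun \textit{et al.} \cite{sun} described additive attacks that need only the locations of the devices, and again arrived at spanning trees.

Tian \textit{et al.} \cite{tian} considered an attacker who first checks whether MTD is active, and introduced hidden perturbations, which leave the flows unchanged. A multi-stage version appears in \cite{wang2}. The flow-preserving directions that we use in masked blocks are these hidden perturbations. Learning attacks, attacks that first estimate the perturbed parameters, and diversified schedules against adaptive attacks are studied in \cite{higgins}, \cite{pef} and \cite{xiao}, respectively. These works treat specified kinds of attack. To our knowledge, neither the exact attack set nor the optimal detection rates of reactance-based MTD against arbitrary attackers have been determined.

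Strong attackers have been analyzed for linear control systems, in dynamic watermarking \cite{kumar} and in moving target designs \cite{griffioen}. In our setting the secret acts nonlinearly, and its effect depends on the unknown injections that the attacker wants to misreport. Shrinking a signal and adding noise to restore its covariance is a known attack on remote estimation \cite{guo}.

Our framework draws on the comparison of statistical experiments \cite{blackwell,lecam}, whose linear Gaussian case was settled in \cite{hansen}, and on the simulatability condition in authentication \cite{maurer}. Our universal test follows the idea of Hoeffding \cite{hoeffding}. Lou \textit{et al.} \cite{lou} transform a scalar Gaussian sample into one with a nonlinearly changed mean, with a loss of signal-to-noise ratio that is polylogarithmic in the inverse error. Lemma~\ref{lem:sim} shares their starting point, a signed kernel that undoes Gaussian smoothing. It covers every analytic strict contraction in any dimension.

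\section{Basic Idea of Real-time Attack and Defense}\label{sec:idea}

\subsection{Case Study}

Consider four buses joined by all six lines, with unit reactances, $W=I$ and true angles $(12,8,4,0)$. We compare two spanning-tree deployments: the path $\{12,23,34\}$ and the star $\{12,13,14\}$.

Against fixed attacks the path is better, because it is complete in one stage and the star is not. But the path is exposed. From one noiseless snapshot $z$, the attacker solves the linear equations $GXz=0$ for the three secret reactances. It can then report correct flows for any injections it likes. The star contains a cut, so the same equations leave one secret parameter undetermined.

Noise changes the picture again. Table~\ref{tab:case} lists three false operating points, each of which reports half of the true flow on line $12$. Its entries are the best exponential rates, per stage, at which the attacker's success probability can be driven to zero. They are verified in Section~\ref{sec:disc}.

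\begin{table}[t]
\centering
\caption{Detection Exponents in the 4-bus System (Small Fixed $\tau$, $\sigma\to0$)}
\label{tab:case}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\toprule
Case & False angles at $x_0$ & Path & Star\\
\midrule
i & $(6,4,2,0)$ & $0$ & $0$\\
ii & $(7,5,2,0)$ & $e^{-\Theta(1/\sigma^2)}$ & $\log(1/\sigma)+O(1)$\\
iii & $(10,8,4,0)$ & $\Theta(1)$ & $\log(1/\sigma)+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Framework of the Game}

The true injection vector $p$ is constant over $k$ stages. In stage $t$, the operator secretly chooses $x_t\in\Omega$, possibly at random and depending on earlier reports. The meters produce $y_t$ according to \eqref{eq:meter}, with fresh noise. The operator receives a report $v_t$, which equals $y_t$ if there is no attack.

A \emph{real-time attacker} knows the grid, $p$, $\sigma$ and the operator's strategy. It chooses $v_t$ as an arbitrary randomized function of $y_1,\dots,y_t$.

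At the end, the operator decides which injection vectors $q\in\R^n$ to accept as explanations of the reports, and raises an alarm if there are none. We call $q$ a \emph{claim}. The attacker wants a false claim to be accepted.

Each result states which of the following conditions it needs.
\begin{itemize}
\item[(A1)] $z^p_l(x_0)\ne0$ for all $l\in D$. For each block $B$ with devices, the graph on $D_B$ that joins $l$ and $j$ when $\Gamma_{lj}(x_0)\ne0$ is connected.
\item[(A2)] For each masked block $B$, some minimal cut contained in $D_B$ carries a nonzero net flow under $p$.
\item[(A3)] $z^p_l(x)\ne0$ for all $l\in D$ and $x\in\Omega$.
\end{itemize}

Conditions (A1) and (A2) hold for almost all $(x_0,p)$. Indeed, a line flow and the net flow across a cut are nonzero linear functions of $p$. If $l$ and $j$ lie on a common cycle, let all reactances off that cycle tend to infinity. Then $|\Gamma_{lj}|$ tends to the reciprocal of the total reactance of the cycle, so $\Gamma_{lj}$ is a nonzero rational function. Condition (A3) follows from (A1) when $\tau$ is small enough.

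We now ask which claims can be rejected at all, how fast they can be rejected, and how the answers depend on $D$.

\section{Detection Capability against Real-time Attackers}\label{sec:cap}

\subsection{The Detection Exponent}

\begin{definition}
Fix $p$ and a claim $q$. For a $k$-stage strategy, let $\alpha_k$ be the probability of rejecting $q$ when $q$ is the true injection vector and there is no attack. Let $\beta_k$ be the supremum, over real-time attackers, of the probability of accepting $q$ when the true vector is $p$. The \emph{detection exponent} is
\[
E_\sigma(q)=\sup\ \liminf_{k\to\infty}\frac1k\log\frac1{\beta_k},
\]
where the supremum is over sequences of strategies with $\alpha_k\to0$.
\end{definition}

The \emph{uniform strategy} draws the $x_t$ independently from the uniform law $\Pi$ on $\Omega$. It accepts $q$ if the empirical law of the pairs
\begin{equation}\label{eq:pairs}
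\bigl(x_t,\ (v_t-Wz^q(x_t))/\sigma\bigr),\qquad t=1,\dots,k,
\end{equation}
is within $\delta_k$ of $\Pi\otimes\mathcal N(0,I)$ in the bounded Lipschitz metric. This metric induces weak convergence, and empirical laws converge weakly almost surely. We can therefore fix $\delta_k\to0$, independently of $q$, so that $\alpha_k\to0$. The strategy does not use $p$. We write $E^{\rm u}_\sigma(q)\le E_\sigma(q)$ for its exponent.

We next remove the coordinates that carry no information. By \eqref{eq:id2}, as $x$ varies, $Wz^p(x)$ and $Wz^q(x)$ move only along the space
\[
\mathcal V=\operatorname{span}\{W\Gamma(x_0)e_l:l\in D\},\qquad r=\dim\mathcal V.
\]
This space is an orthogonal sum over blocks. Let the columns of $U$ be an orthonormal basis adapted to that sum, and put
\[
\mu(x)=U^\T Wz^p(x),\qquad \nu(x)=U^\T Wz^q(x).
\]
The component of a reading orthogonal to $\mathcal V$ is a constant plus independent noise. It tells the attacker nothing about $x_t$, and the attacker can generate its counterpart for $q$ exactly.

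In the analysis we may thus replace $y$ and $v$ by $U^\T y$ and $U^\T v$. The attacker sees a sample of $\mathcal N(\mu(x),\sigma^2I)$ and must imitate $P_x=\mathcal N(\nu(x),\sigma^2I)$ on $\R^r$.

For $\zeta\in\C^r$, let $\phi_\sigma(\zeta)=(2\pi\sigma^2)^{-r/2}e^{-\zeta^\T\zeta/(2\sigma^2)}$. Then $\int\phi_\sigma(y-\zeta)\,dy=1$, and for real $y$,
\begin{equation}\label{eq:mod}
|\phi_\sigma(y-\zeta)|=\phi_\sigma(y-\re\zeta)\,e^{|\im\zeta|^2/(2\sigma^2)}.
\end{equation}

\begin{lemma}\label{lem:test}
Let $f:\Omega\times\R^r\to\R$ be continuous and bounded above. Suppose that $\bar f=\E f(x,\nu(x)+\sigma w)$ is finite, where $x\sim\Pi$ and $w\sim\mathcal N(0,I)$ are independent. Put
\[
N(f)=\int\sup_v\int e^{f(x,v)}\phi_\sigma(y-\mu(x))\,d\Pi(x)\,dy .
\]
Then $E^{\rm u}_\sigma(q)\ge\bar f-\log N(f)$. The same bound holds for $E_\sigma(q)$ if $\Pi$ is replaced by the uniform law on a smaller box.
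\end{lemma}

\begin{IEEEproof}
First let $f$ be bounded. Condition on all readings and on the attacker's randomness. The reports are then fixed, and the $x_t$ are independent, each with its posterior law given $y_t$. Maximizing each factor over $v_t$ and averaging over the readings gives
\begin{equation}\label{eq:moment}
\E\exp\sum_{t=1}^k f(x_t,v_t)\le N(f)^k .
\end{equation}
Acceptance of $q$ implies $\sum_t f(x_t,v_t)\ge k(\bar f-o(1))$, because $f$ is a bounded continuous function of the pair \eqref{eq:pairs}. Markov's inequality gives the bound.

For general $f$, apply this to $f_j=\max(f,-j)$ and let $j\to\infty$, using $\bar f_j\ge\bar f$ and $N(f_j)\le N(f)+e^{-j}$. The proof for a smaller box is identical.
\end{IEEEproof}

\begin{lemma}\label{lem:attack}
Suppose that a randomized map, not depending on $x$, turns $\mathcal N(\mu(x),\sigma^2I)$ into a law $Q_x$ with $\KL(P_x\|Q_x)\le\epsilon$ for all $x\in\Omega$. Then $E_\sigma(q)\le\epsilon$, and every strategy satisfies $\alpha_k+\beta_k\ge1-\sqrt{k\epsilon/2}$.
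\end{lemma}

\begin{IEEEproof}
The attacker applies the map independently in each stage. By the chain rule, the relative entropy between the operator's honest and attacked records is at most $k\epsilon$, even for adaptive settings. Data processing gives $(1-\alpha_k)\log(1/\beta_k)\le k\epsilon+\log2$. Pinsker's inequality gives the second assertion.
\end{IEEEproof}

\subsection{The Exact Set of Undetectable Attacks}

\begin{definition}
A claim $q$ \emph{attenuates} block $B$ if there is $\lambda_B\in[-1,1]$ such that
\begin{equation}\label{eq:prop}
z^q_l(x_0)=\lambda_Bz^p_l(x_0)\quad\text{for all }l\in D_B.
\end{equation}
Let $\mathcal A(p)$ be the set of claims that attenuate every block.
\end{definition}

The claims with all $\lambda_B=1$ are the classical attacks that leave the flows on device lines unchanged \cite{wang,sun}. To exclude every claim outside $\mathcal A(p)$, we will find an obstruction at a complex reactance vector and carry it back to $\Omega$. The tool is a form of the classical two-constants theorem.

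\begin{lemma}\label{lem:two}
Let $\mathcal O\subset\C^D$ be a connected open set containing $\Omega$ and a point $\zeta$. There are $C>0$ and $\vartheta\in(0,1]$ such that every bounded holomorphic function $\Psi$ on $\mathcal O$ satisfies
\[
|\Psi(\zeta)|\le C\,\|\Psi\|_{L^1(\Pi)}^{\vartheta}\,\bigl(\sup\nolimits_{\mathcal O}|\Psi|\bigr)^{1-\vartheta}.
\]
\end{lemma}

\begin{IEEEproof}
Normalize so that $\sup|\Psi|=1$. Take a product of small upper half-discs centered at the coordinates of $x_0$. Choose it so that its closure lies in $\mathcal O$ and the product of the diameters lies in $\Omega$. Let $\xi$ range over a fixed closed ball in its interior.

Subharmonicity in each variable gives $\log|\Psi(\xi)|\le\int\log|\Psi|\,d\omega_\xi$, where $\omega_\xi$ is the product of the harmonic measures. On the product of the diameters, $\omega_\xi$ has mass at least $c$. Its density there is at most $C$, by comparison with the Poisson kernel of the half-plane. Discard the rest of the integral, which is nonpositive, and apply Jensen's inequality. This gives $|\Psi(\xi)|\le(C\|\Psi\|_{L^1(\Pi)})^c$ on the ball.

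Next suppose that $|\Psi|\le\epsilon\le1$ on a ball of radius $\rho$, and that the concentric ball of radius $5\rho$ lies in $\mathcal O$. The sub-mean inequality for $\log|\Psi|$ on balls of radius $3\rho$ gives $|\Psi|\le\epsilon^{9^{-|D|}}$ on the concentric ball of radius $2\rho$. Finitely many such steps along a path in $\mathcal O$ reach $\zeta$.
\end{IEEEproof}

\begin{theorem}\label{thm:set}
Assume (A1), and let $\sigma>0$. Then $E_\sigma(q)=0$ if and only if $q\in\mathcal A(p)$. More precisely:

(a) If $q\in\mathcal A(p)$, one attack makes the operator's record have exactly the law of honest operation at $q$, for every strategy and every $k$.

(b) If $q\notin\mathcal A(p)$, then $E^{\rm u}_\sigma(q)>0$. For $\sigma\le1$ we have $E^{\rm u}_\sigma(q)\ge e^{-C/\sigma^2}$.

(c) Let $\mathcal Q$ be compact and disjoint from $\mathcal A(p)$. The probability that the uniform strategy accepts some claim in $\mathcal Q$ decays exponentially in $k$, uniformly over attackers.
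\end{theorem}

\begin{IEEEproof}
(Sufficiency): Let $\Lambda$ be diagonal, with entry $\lambda_B$ on block $B$ and $1$ on single-line cuts. By Lemma~\ref{lem:net}, the vector $a=z^q(x)-\Lambda z^p(x)$ does not depend on $x$. In the original $m$ coordinates, the attacker reports
\begin{equation}\label{eq:atten}
v_t=\Lambda y_t+Wa+\sigma(I-\Lambda^2)^{1/2}\xi_t,
\end{equation}
with fresh $\xi_t\sim\mathcal N(0,I)$. Given $x_t$ and the past, $v_t$ has law $\mathcal N(Wz^q(x_t),\sigma^2I)$. This proves (a).

(Necessity): Let $q\notin\mathcal A(p)$.

\emph{Step 1: There is a regular $\zeta\in\C^D$ with}
\begin{equation}\label{eq:gap}
|\im\nu(\zeta)|>|\im\mu(\zeta)|.
\end{equation}
We first find a real regular $x$, not necessarily positive, and a line $l\in D$ with $|z^q_l(x)|>|z^p_l(x)|$. Put $\lambda_l=z^q_l(x_0)/z^p_l(x_0)$ for $l\in D$. If some $|\lambda_l|>1$, take $x=x_0$.

Otherwise, by (A1), there are $l,j\in D$ with $\lambda_l\ne\lambda_j$ and $\Gamma_{lj}(x_0)\ne0$. Let $x=x_0+te_j$ and $s=t/(1+t\Gamma_{jj}(x_0))$. As $t$ varies, $s$ takes all real values but one. By \eqref{eq:one},
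\[
z^p_l(x)=z^p_l-s\Gamma_{lj}z^p_j,\qquad
z^q_l(x)=\lambda_lz^p_l-s\lambda_j\Gamma_{lj}z^p_j,
\]
with the right sides evaluated at $x_0$. At $s=z^p_l/(\Gamma_{lj}z^p_j)$, the first expression is zero and the second is $(\lambda_l-\lambda_j)z^p_l\ne0$. A nearby admissible $s$ gives the required $x$.

Now take $\zeta=x+\ii e_l$. By Lemma~\ref{lem:net}(b) it is regular, and
\[
\im z^p(\zeta)=-\frac{z^p_l(x)}{1+\Gamma_{ll}(x)^2}\,\Gamma(x)e_l .
\]
The same formula holds for $q$. We have $\Gamma(x)e_l\ne0$, because $l$ lies on a cycle. By \eqref{eq:id2}, both $W\im z^p(\zeta)$ and $W\im z^q(\zeta)$ lie in $\mathcal V$, on which $U^\T$ is an isometry. This proves \eqref{eq:gap}.

\emph{Step 2: One Fourier coefficient cannot be imitated.}
Put $\omega=-\im\nu(\zeta)$. For a measurable $u:\R^r\to\C$ with $|u|\le1$, define
\begin{align*}
b(x)&=\exp\bigl((\ii\,\omega^\T\nu(x)-|\omega|^2/2)/\sigma^2\bigr),\\
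b_u(x)&=\int u(y)\,\phi_\sigma(y-\mu(x))\,dy .
\end{align*}
For $x\in\Omega$, the number $b(x)$ is the mean of $e^{\ii\omega^\T v/\sigma^2}$ under $P_x$.

Both functions are holomorphic on the regular set. That set is the complement of the zero set of a nonzero polynomial, so it is connected. Choose a connected open $\mathcal O$ containing $\Omega$ and $\zeta$, with compact closure in the regular set. By \eqref{eq:mod}, $|b-b_u|\le2e^{C/\sigma^2}$ on $\mathcal O$. By \eqref{eq:mod} and \eqref{eq:gap},
\[
|b(\zeta)-b_u(\zeta)|\ge e^{\frac{|\im\nu(\zeta)|^2}{2\sigma^2}}-e^{\frac{|\im\mu(\zeta)|^2}{2\sigma^2}}\ge\frac{c}{\sigma^2}.
\]
Lemma~\ref{lem:two} now shows that
\[
\eta:=\inf_{|u|\le1}\|b-b_u\|_{L^1(\Pi)}>0,
\]
and that $\eta\ge e^{-C/\sigma^2}$ for $\sigma\le1$. Taking $u=0$ shows $\eta\le1$.

\emph{Step 3: Construction of a test function.}
The functions $b_u$ form a convex set at distance $\eta$ from $b$ in $L^1(\Pi)$. By the Hahn--Banach theorem, some $h$ with $|h|\le1$ satisfies $\re\int h(b-b_u)\,d\Pi\ge\eta$ for all $u$. Since $|b-b_u|\le2$ on $\Omega$, approximation in $L^1(\Pi)$ gives a continuous $h$ with $|h|\le1$ for which this holds with $\eta/2$. Optimizing over $u$ yields
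\[
\re\int hb\,d\Pi\ge R+\frac\eta2,
\]
where
\[
R=\int\Bigl|\int h(x)\phi_\sigma(y-\mu(x))\,d\Pi(x)\Bigr|\,dy .
\]
Take $\epsilon=\eta/4$ and $f(x,v)=\epsilon\re\bigl(h(x)e^{\ii\omega^\T v/\sigma^2}\bigr)$. Then $\bar f\ge\epsilon(R+\eta/2)$. Since $e^f\le1+f+\epsilon^2$, we also have $N(f)\le1+\epsilon R+\epsilon^2$. Hence
\[
\bar f-\log N(f)\ge\epsilon\eta/2-\epsilon^2=\eta^2/16,
\]
and Lemma~\ref{lem:test} proves (b).

\emph{Step 4: Compact sets of claims.}
If a claim $q'$ is accepted, the empirical law \eqref{eq:pairs} for $q$ is within $\delta_k+C|q-q'|/\sigma$ of $\Pi\otimes\mathcal N(0,I)$. So there is a neighborhood of $q$ such that, for large $k$, acceptance of any claim in it implies $\sum_tf(x_t,v_t)\ge k(\bar f-\eta^2/32)$. By \eqref{eq:moment}, this has probability at most $e^{-k\eta^2/32}$. Finitely many such neighborhoods cover $\mathcal Q$, which proves (c).
\end{IEEEproof}

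Noise is essential in Theorem~\ref{thm:set}. If $\sigma=0$, all blocks are exposed and (A3) holds, the attacker recovers $x_t$ from \eqref{eq:kirchhoff} and can forge every claim. For every $\sigma>0$, the attack set shrinks to $\mathcal A(p)$. The detection rates below explain this discontinuity.

\subsection{D-FACTS Deployment Condition for Fast Detection}

\begin{definition}
The \emph{secrecy order} of a claim is
\[
d(q)=\max_{x\in\Omega}\ \rank\partial(\mu,\nu)(x)-r .
\]
\end{definition}

The minors of this Jacobian are rational functions. Hence the maximal rank is attained on a relatively open subset of $\Omega$ of full measure, and it is not exceeded at any regular point. By Lemma~\ref{lem:net}(a),
\begin{equation}\label{eq:ker}
\ker\partial\mu(x)=\{\delta\in\R^D:GZ^p(x)\delta=0\},
\end{equation}
and likewise for $\nu$. Also, $r$ is the rank of the columns of $G$ indexed by $D$. So $\partial\mu(x)$ has rank $r$ whenever all device lines carry nonzero flow. Thus $d(q)$ counts the directions in which the claimed flows can move while the true flows stay fixed.

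\begin{theorem}\label{thm:cut}
Assume (A1) and (A2). Then $d(q)=0$ if and only if \eqref{eq:prop} holds, with some $\lambda_B\in\R$, in every masked block $B$.
\end{theorem}

\begin{IEEEproof}
We have $d(q)=0$ if and only if $\ker\partial\mu(x)\subset\ker\partial\nu(x)$ at all $x\in\Omega$ where the true flows on device lines are nonzero. These $x$ form a dense set that contains a neighborhood of $x_0$.

(Sufficiency): At such an $x$, let $GZ^p(x)\delta=0$. This equation holds separately for the restriction $\delta_B$ to each block. If $B$ is exposed, then $\delta_B=0$. If $B$ is masked, Lemma~\ref{lem:net}(c) gives $Z^q(x)\delta_B=\lambda_BZ^p(x)\delta_B$. Hence $GZ^q(x)\delta=0$.

(Necessity): Let $B$ be masked, and let $\mathcal C\subset D_B$ be the minimal cut given by (A2). Its signed indicator is $\chi=A\mathbf 1_S$, where $S$ is the side without the reference bus. Removing $\mathcal C$ leaves exactly two components, so every vector of $\ker G$ supported in $\mathcal C$ is a multiple of $\chi$.

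For $x$ near $x_0$, put $\delta_l=\chi_l/z^p_l(x)$ for $l\in D$. By \eqref{eq:ker}, $\delta\in\ker\partial\mu(x)$, and therefore $Z^q(x)\delta\in\ker G$. It follows that $z^q(x)=\lambda(x)z^p(x)$ on $\mathcal C$ for some scalar $\lambda(x)$. Summing across the cut gives
\[
\mathbf 1_S^\T q=\lambda(x)\,\mathbf 1_S^\T p .
\]
Since $\mathbf 1_S^\T p\ne0$, the scalar is a constant $\lambda$.

Thus $u(x)=z^{q-\lambda p}(x)$ vanishes on $\mathcal C$ for all $x$ near $x_0$. We have $\partial u_l/\partial x_j=-\Gamma_{lj}u_j$. So if $u_l$ vanishes near $x_0$ and $\Gamma_{lj}(x_0)\ne0$ for some $j\in D$, then $u_j$ also vanishes near $x_0$. By (A1), $u(x_0)$ vanishes on all of $D_B$.
\end{IEEEproof}

The last step uses the multi-stage structure. Because one claim must fit all settings, a single cut protects every device line in its block.

\subsection{Detection Rates at Low Noise}

Assume (A3). Choose an open box $\Omega^+\supset\Omega$ on whose closure the reactances are positive and the flows on device lines are nonzero. On $\Omega^+$, the map $\mu$ is an analytic submersion. Its fiber through $x$ is $\{\tilde x\in\Omega^+:G\tilde Xz^p(x)=0\}$, which is convex. Put $K=\mu(\Omega)$.

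If $d(q)=0$, then $\nu$ is constant on these fibers. Hence
\[
\nu=\Phi\circ\mu
\]
for an analytic map $\Phi$ on the open set $\mu(\Omega^+)\supset K$. It converts true flows into claimed flows, and it is a product of maps $\Phi_B$ over the blocks with devices.

\begin{definition}
Let $d(q)=0$. The \emph{gain} of $q$ in a block $B$ with devices is the largest value of $\|\partial\Phi_B\|$ over $K$, that is,
\begin{equation}\label{eq:gain}
\kappa_B(q)=\max_{x\in\Omega}\ \max_{\delta}\ \frac{|W\Gamma(x)Z^q(x)\delta|}{|W\Gamma(x)Z^p(x)\delta|},
\end{equation}
where $\delta\in\R^{D_B}$ makes the denominator nonzero. With $s_j(x)$ the singular values of $\partial\Phi(\mu(x))$, put
\[
\psi(x)=\sum_{j:\,s_j(x)>1}\Bigl(\log s_j(x)-\frac12+\frac1{2s_j(x)^2}\Bigr).
\]
\end{definition}

If a gain exceeds one, applying $\Phi$ to a reading amplifies its noise. If all gains are below one, the attacker has room to add noise of its own. The next lemma shows that it can shape this noise so as to cancel almost all traces of the nonlinearity.

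\begin{lemma}\label{lem:sim}
Let $K\subset\R^r$ be compact. Let $\Phi$ be a real-analytic map from a neighborhood of $K$ to $\R^r$, with $\|\partial\Phi\|<1$ on $K$. For all small $\sigma$ there is a randomized map that, for every $a\in K$, turns $\mathcal N(a,\sigma^2I)$ into a law $Q_a$ with
\[
\KL\bigl(\mathcal N(\Phi(a),\sigma^2I)\,\|\,Q_a\bigr)\le e^{-c/\sigma^2}.
\]
\end{lemma}

\begin{IEEEproof}
Call a quantity \emph{negligible} if it is uniformly $O(e^{-c/\sigma^2})$. Extend $\Phi$ holomorphically to a complex neighborhood of $K$ on which $\|\partial\Phi\|\le\kappa<1$ and the derivatives up to order three are bounded. We choose a small $\rho>0$ and then a much smaller $\epsilon>0$, both independent of $\sigma$.

Let $J=[-\rho,\rho]^r$. For real $y$ with $\dist(y,K)\le\rho$, define
\begin{equation}\label{eq:kernel}
g(v|y)=\int_J\phi_\sigma\bigl(v-\Phi(y+\ii w)\bigr)\,\phi_\sigma(w)\,dw .
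\end{equation}
Set $g=0$ for other $y$. The symmetry $w\mapsto-w$ shows that $g$ is real. For $y$ as in \eqref{eq:kernel}, $\int g(v|y)\,dv=\int_J\phi_\sigma$ differs negligibly from one.

We have $|\Phi(y+\ii w)-\Phi(y)|\le\kappa|w|$. By \eqref{eq:mod}, the modulus of the integrand in \eqref{eq:kernel} is therefore at most
\begin{equation}\label{eq:dom}
C\sigma^{-r}\phi_\sigma\bigl(v-\re\Phi(y+\ii w)\bigr)\,e^{-(1-\kappa^2)|w|^2/(2\sigma^2)}.
\end{equation}

\emph{Step 1: The signed kernel $g$ has the right output.}
Write $\zeta=y+\ii w$. The function $\int g(v|y)\phi_\sigma(y-a)\,dy$ is the integral of $\phi_\sigma(v-\Phi(\zeta))$ against the radial weight
\[
(2\pi\sigma^2)^{-r}e^{-|\zeta-a|^2/(2\sigma^2)},
\]
over a region of $\C^r$ that contains the ball $|\zeta-a|\le\rho$. By the mean value property of holomorphic functions, the ball contributes $\phi_\sigma(v-\Phi(a))$ times its total weight. That weight differs negligibly from one. By \eqref{eq:dom}, the rest of the region is negligible in $L^1(dv)$.

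\emph{Step 2: The negative part of $g(\cdot|y)$ is negligible in $L^1$.}
First consider $|v-\Phi(y)|>\epsilon$. For each $w$, either $|w|>\epsilon/2$ or $|v-\re\Phi(y+\ii w)|>\epsilon/2$. By \eqref{eq:dom}, the integral of $|g|$ over these $v$ is negligible.

Now let $|v-\Phi(y)|\le\epsilon$. We have
\[
g(v|y)=(2\pi\sigma^2)^{-r}\int_Je^{-S(y+\ii w)/\sigma^2}\,dw,
\]
where
\[
2S(\zeta)=(v-\Phi(\zeta))^\T(v-\Phi(\zeta))-(\zeta-y)^\T(\zeta-y).
\]
Put $\gamma=(1-\kappa^2)/2$. If $\rho$ and $\epsilon$ are small, then on $|\zeta-y|\le2\sqrt r\rho$ the Hessian satisfies
\begin{equation}\label{eq:hess}
\|\partial^2S+I\|\le\kappa^2+C(\rho+\epsilon)\le1-\gamma .
\end{equation}
So $S$ is strongly concave on the real points of this ball, and $|\partial S(y)|\le\epsilon$. Hence it has a real critical point $y^*$ with $|y^*-y|\le2\epsilon/\gamma<\rho$ and $S(y^*)\ge S(y)\ge0$. Taylor's formula and \eqref{eq:hess} give
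\begin{equation}\label{eq:saddle}
\re S(y^*+\ii w)\ge S(y^*)+\gamma|w|^2/2\qquad(w\in J).
\end{equation}

Use Cauchy's theorem, one coordinate at a time, to move the domain of integration from $y+\ii J$ to $y^*+\ii J$. On the side faces we have $|w|\ge\rho$, and the real part of $\zeta$ is within $2\epsilon/\gamma$ of $y^*$. There $\re S\ge\gamma\rho^2/2-C\epsilon\ge\gamma\rho^2/4$ for small $\epsilon$. So the side faces are negligible.

In the remaining integral, substitute $w=\sigma\xi$. Then
\[
\frac{S(y^*+\ii\sigma\xi)-S(y^*)}{\sigma^2}=-\frac12\xi^\T\partial^2S(y^*)\xi+O(\sigma|\xi|^3).
\]
By \eqref{eq:saddle} and \eqref{eq:hess}, the left side and the quadratic term both have real part at least $\gamma|\xi|^2/2$. The integral therefore equals
\[
\sigma^re^{-S(y^*)/\sigma^2}\Bigl(\frac{(2\pi)^{r/2}}{\sqrt{\det(-\partial^2S(y^*))}}+O(\sigma)\Bigr),
\]
uniformly in $y$ and $v$. Its real part is positive for small $\sigma$. So the negative part of $g$ is negligible on this bounded set of $v$ as well.

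\emph{Step 3: A randomized map.}
If $\dist(y,K)\le\rho$, sample $v$ from the normalized positive part of $g(\cdot|y)$. Otherwise sample from $\phi_\sigma$. By Steps 1 and 2, the output density is within $\eta=e^{-c/\sigma^2}$ of $P=\phi_\sigma(\cdot-\Phi(a))$ in $L^1$.

Finally, with probability $\eta$, replace the output by a fresh sample from $\phi_\sigma$. The resulting density $Q$ satisfies $\|P-Q\|_1\le3\eta$ and $Q\ge\eta\phi_\sigma$. Where $P\le2Q$, we have $P\log(P/Q)\le2|P-Q|$. The set where $P>2Q$ has $P$-measure at most $6\eta$. On it we use $\log(P/Q)\le\log(P/(\eta\phi_\sigma))$, and the right side has $L^2(P)$ norm $O(\sigma^{-2})$. The Cauchy--Schwarz inequality gives $\KL(P\|Q)\le6\eta+C\sigma^{-2}\sqrt\eta$, which is negligible.
\end{IEEEproof}

\begin{theorem}\label{thm:rates}
Assume (A1) and (A3), fix a claim $q$, and let $\sigma\to0$.

(a) If $d=d(q)\ge1$, then
\[
E_\sigma(q)=d\log(1/\sigma)+O(1),
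\]
and $E^{\rm u}_\sigma(q)=(d-o(1))\log(1/\sigma)$.

(b) If $d(q)=0$, then
\[
\lim E_\sigma(q)=\max_\Omega\psi,\qquad \liminf E^{\rm u}_\sigma(q)\ge\int\psi\,d\Pi .
\]
Both right sides are positive exactly when some gain exceeds one.

(c) Suppose that $d(q)=0$, that $q\notin\mathcal A(p)$, and that $\kappa_B(q)<1$ in every block that $q$ does not attenuate. Then
\[
e^{-C/\sigma^2}\le E^{\rm u}_\sigma(q)\le E_\sigma(q)\le e^{-c/\sigma^2}.
\]
Moreover, every strategy with $\alpha_k+\beta_k\le1/2$ has $k\ge\frac12e^{c/\sigma^2}$.
\end{theorem}

\begin{IEEEproof}
\emph{(a), lower bound.}
Let $h:\Omega\to[0,1]$ be continuous, with support $F$ inside the set where $\partial(\mu,\nu)$ has rank $r+d$. Near each point of $F$, some $r+d$ components of $(\mu,\nu)$ can be completed to a coordinate system. By compactness, for all $y,v$ and $t>0$,
\begin{equation}\label{eq:ball}
\Pi\{x\in F:|(\mu,\nu)(x)-(y,v)|\le t\}\le Ct^{r+d}.
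\end{equation}
For $\sigma\le1$, take
\[
f(x,v)=h(x)\,d\log(1/\sigma)-|v-\nu(x)|^2/(2\sigma^2).
\]
Off $F$ we have $e^f\le1$, which contributes at most $1$ to $N(f)$. The inner integral over $F$ is at most
\[
C\sigma^{-r-d}\int_Fe^{-|(\mu,\nu)(x)-(y,v)|^2/(2\sigma^2)}\,d\Pi(x).
\]
Split the exponential into two equal factors. Bound one by $e^{-\dist(y,K)^2/(4\sigma^2)}$. By \eqref{eq:ball}, the other integrates to at most $C\sigma^{r+d}$. Hence $N(f)\le C$, and Lemma~\ref{lem:test} gives
\[
E^{\rm u}_\sigma(q)\ge d\log(1/\sigma)\int h\,d\Pi-C,
\]
with $C$ depending on $h$. The integral can be made arbitrarily close to one. On a small box where the rank is always $r+d$ we can take $h=1$, so $E_\sigma(q)\ge d\log(1/\sigma)-C$.

\emph{(a), upper bound.}
For $a\in K$, let $M_a=\{\nu(x):x\in\Omega^+,\ \mu(x)=a\}$. The restriction of $\nu$ to a fiber of $\mu$ has rank at most $d$. So each $M_a$ is a semialgebraic set of dimension at most $d$, and these sets are the fibers of one bounded semialgebraic set.

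We use the following covering theorem \cite[Ch.~5]{yomdin}. If the fibers of a bounded semialgebraic set have dimension at most $d$, then for $0<\epsilon\le1$ each is covered by at most $C\epsilon^{-d}$ balls of radius $\epsilon$, with $C$ independent of the fiber and of $\epsilon$.

The attacker rounds $y$ to the nearest point $a$ of a finite $\sigma$-net of $K$. It picks a uniformly random center from such a cover of $M_a$ with $\epsilon=\sigma$, and adds $\mathcal N(0,\sigma^2I)$ noise.

With probability at least $c$ we have $|y-\mu(x)|\le\sigma$, and then $|a-\mu(x)|\le3\sigma$. Since $\mu$ is a submersion near the compact set $\Omega$, some $\tilde x\in\Omega^+$ has $\mu(\tilde x)=a$ and $|\tilde x-x|\le C\sigma$. Thus some center lies within $C\sigma$ of $\nu(x)$. The output density satisfies
\[
Q_x(v)\ge c\,\sigma^d\min_{|u-\nu(x)|\le C\sigma}\phi_\sigma(v-u).
\]
Hence $\log(P_x/Q_x)\le d\log(1/\sigma)+C+C|v-\nu(x)|/\sigma$. Taking the mean under $P_x$ and applying Lemma~\ref{lem:attack} completes (a).

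\emph{(b), notation.}
Modify $\Phi$ away from $K$ so that it is smooth and compactly supported on $\R^r$. Put $L(y)=\partial\Phi(y)$. Let $\Sigma(y)$ be obtained from $L(y)L(y)^\T$ by raising all eigenvalues below one to one. It is bounded and continuous in $y$, and
\[
\psi(x)=\KL\bigl(\mathcal N(0,I)\,\|\,\mathcal N(0,\Sigma(\mu(x)))\bigr).
\]
So $\psi$ is continuous and nonnegative, and it is positive somewhere exactly when some gain exceeds one. Fix $\epsilon>0$.

\emph{(b), upper bound.}
With fresh $\xi\sim\mathcal N(0,I)$, the attacker reports
\[
v=\Phi(y)+\sigma\bigl(\Sigma(y)-L(y)L(y)^\T+\epsilon I\bigr)^{1/2}\xi .
\]
Since $\Phi$ is Lipschitz, the density of $(v-\nu(x))/\sigma$ at a point $u$ lies between $ce^{-C|u|^2}$ and $C$, uniformly in $x$ and $\sigma$. Along any sequence $x_j\to x$, $\sigma_j\to0$, this density converges pointwise to that of $\mathcal N(0,\Sigma(\mu(x))+\epsilon I)$. Dominated convergence, compactness of $\Omega$ and Lemma~\ref{lem:attack} give
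\[
\limsup E_\sigma(q)\le\max_{y\in K}\KL\bigl(\mathcal N(0,I)\,\|\,\mathcal N(0,\Sigma(y)+\epsilon I)\bigr).
\]
Now let $\epsilon\to0$.

\emph{(b), lower bound.}
Put $M(y)=(1+\epsilon)I-\Sigma(y)^{-1}\succeq\epsilon I$. Take $f(x,v)=f_0(\mu(x),v)$, where
\begin{align*}
f_0(y,v)={}&\tfrac12\log\det\Sigma(y)\\
&-\tfrac1{2\sigma^2}(v-\Phi(y))^\T M(y)(v-\Phi(y)).
\end{align*}
Then $\bar f=\int\psi\,d\Pi-\epsilon r/2$. Since $\mu$ is a submersion, $\mu(x)$ has a density $\varrho$ under $\Pi$, and
\[
N(f)=\int\sup_v\E_w\bigl[e^{f_0(y+\sigma w,v)}\varrho(y+\sigma w)\bigr]\,dy .
\]
The function $e^{f_0}$ is uniformly bounded, and translation is continuous in $L^1$. So replacing $\varrho(y+\sigma w)$ by $\varrho(y)$ changes $N(f)$ by $o(1)$.

Write $v=\Phi(y)+\sigma u$. For fixed $y$ and $w$, and uniformly in $u$,
\[
e^{f_0(y+\sigma w,v)}\to\sqrt{\det\Sigma}\;e^{-(u-Lw)^\T M(u-Lw)/2},
\]
with the matrices evaluated at $y$. The mean of the right side over $w$ is largest at $u=0$, where it equals $\sqrt{\det\Sigma/\det(I+MLL^\T)}$. The matrices $M$ and $LL^\T$ commute. A singular value $s$ of $L$ gives an eigenvalue of $I+MLL^\T$ that is at least $\max(1,s^2)$, so this mean is at most one.

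Dominated convergence gives $\limsup N(f)\le1$. Lemma~\ref{lem:test} and $\epsilon\to0$ prove the bound on $E^{\rm u}_\sigma(q)$. Boxes shrinking to a maximizer of $\psi$ give $\liminf E_\sigma(q)\ge\max\psi$.

\emph{(c).}
The lower bound is Theorem~\ref{thm:set}(b). For the upper bound, the attacker treats the blocks independently. It uses \eqref{eq:atten} in the blocks that $q$ attenuates, and Lemma~\ref{lem:sim} in the others. Relative entropies add over blocks, so Lemma~\ref{lem:attack} applies with $\epsilon=e^{-c/\sigma^2}$.
\end{IEEEproof}

One boundary case is not resolved. Suppose that $d(q)=0$, no gain exceeds one, and a block that $q$ does not attenuate has gain exactly one. Then our results give only $e^{-C/\sigma^2}\le E_\sigma(q)=o(1)$.

\section{Implementation of the Defense}\label{sec:impl}

\subsection{Choice of the Deployment}

We state the deployment rule for 2-connected grids, that is, grids with $n\ge2$ whose lines form one block. For other grids, Theorems~\ref{thm:set} and \ref{thm:cut} give the conditions block by block.

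\begin{corollary}\label{cor:tree}
Let the grid be 2-connected, and assume (A1) and (A2).

(a) Every claim $q\notin\R p$ has $d(q)\ge1$ if and only if $D$ contains both a spanning tree and a cut.

(b) Let $D$ be a spanning tree, and assume (A3). The following are equivalent:
\begin{enumerate}
\item some one-stage MTD on $D$ is complete;
\item $D$ contains no cut;
\item some claim has exponent $e^{-\Theta(1/\sigma^2)}$.
\end{enumerate}
When they hold, the claims of the last kind include an open set with $p$ in its closure.
\end{corollary}

\begin{IEEEproof}
(a) If $D$ contains a cut, Theorem~\ref{thm:cut} shows that $d(q)=0$ implies $z^q(x_0)=\lambda z^p(x_0)$ on $D$. The flows on a spanning tree determine all angles, so $q=\lambda p$ if $D$ also contains a spanning tree.

If $D$ contains no cut, every claim has $d(q)=0$, and some claims lie outside $\R p$ because $n\ge2$. If $D$ contains no spanning tree, some nonzero $a\in\col(H(x_0))$ vanishes on $D$. Then $q=A^\T a$ has $d(q)=0$, and $q\notin\R p$ by (A1).

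(b) A vector $a\in\col(H(x_0))$ survives the setting $x_1$ if and only if $G(X_1-X_0)a=0$. Restriction to $D$ is a bijection from $\col(H(x_0))$ to $\R^D$. So a complete one-stage MTD exists exactly when the columns of $G$ indexed by $D$ are independent. This shows that 1) and 2) are equivalent.

Suppose that $D$ contains a cut. A claim outside $\R p$ falls under Theorem~\ref{thm:rates}(a). A claim $\lambda p$ has exponent zero if $|\lambda|\le1$, and has a positive limiting exponent otherwise. Thus 3) fails.

Suppose that $D$ contains no cut. Then every claim has $d(q)=0$. By \eqref{eq:gain}, the gain $\kappa(q)$ is a seminorm in $q$, with $\kappa(p)=1$. Also $\mathcal A(p)\subset\R p$. Theorem~\ref{thm:rates}(c) therefore applies throughout the open set $\{\kappa<1\}\setminus\R p$, whose closure contains $p$.
\end{IEEEproof}

The cut usually costs no extra device. Choose a bus that has nonzero injection and no parallel lines, and extend its lines to a spanning tree. This deployment has $n$ devices, the minimum found in \cite{wang}. It contains a cut and satisfies (A2).

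\subsection{A Two-stage Detector}

Claims of positive secrecy order need neither many stages nor a distributional test. The operator proceeds as follows, in the original $m$ coordinates.
\begin{enumerate}
\item Draw $x_1$ and $x_2$ independently and uniformly from $\Omega$. Apply $x_2$ only after receiving $v_1$.
\item Accept the claims $q$ that satisfy
\begin{equation}\label{eq:chi}
\sum_{t=1}^2|v_t-Wz^q(x_t)|^2\le R^2\sigma^2 .
\end{equation}
\item Return to the economic setting, and raise an alarm if no claim was accepted.
\end{enumerate}
This is the usual residual test, with one injection vector shared by both stages. Without an attack, the true vector is rejected with probability $\Pr(\chi^2_{2m}>R^2)$.

\begin{theorem}\label{thm:twostage}
Assume (A1), and fix $R$. Let $\mathcal Q$ be a compact set of claims with $d(q)\ge1$. As $\sigma\to0$, the probability that some claim in $\mathcal Q$ satisfies \eqref{eq:chi} tends to zero, uniformly over real-time attackers.
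\end{theorem}

\begin{IEEEproof}
Write $\nu_q$ for the map $\nu$ of claim $q$. For $x\sim\Pi$, put
\[
g(q,\epsilon)=\E\sup_v\Pr\bigl(|\nu_q(x)-v|\le\epsilon\ \big|\ \mu(x)\bigr).
\]
Since $d(q)\ge1$, there is a coordinate $j$ such that $\partial(\mu,\nu_{q,j})$ has rank $r+1$ somewhere, and hence almost everywhere. So $(\mu(x),\nu_{q,j}(x))$ has a joint density. By dominated convergence, $g(q,\epsilon)\to0$ as $\epsilon\to0$. Since $g(q',\epsilon)\le g(q,\epsilon+C|q-q'|)$, this convergence is uniform on $\mathcal Q$.

Condition on everything in stage 1. By \eqref{eq:kirchhoff}, every claim that satisfies \eqref{eq:chi} lies within $CR\sigma$ of $A^\T W^{-1}v_1$. If $\mathcal Q$ has no point that close, the attacker fails. Otherwise fix such a point $q$. Success then requires $|U^\T v_2-\nu_q(x_2)|\le CR\sigma$. The setting $x_2$ is fresh, and $v_2$ is conditionally independent of $x_2$ given $\mu(x_2)$. The success probability is thus at most $\sup_{q\in\mathcal Q}g(q,CR\sigma)$.
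\end{IEEEproof}

No perturbation can detect the scaling attack \eqref{eq:atten}, so some information from outside the meters is necessary. One number is enough.

\begin{corollary}\label{cor:complete}
Let the grid be 2-connected, let $D$ contain a spanning tree, and assume (A1). Suppose that the operator knows one nonzero injection $p_i$ and considers only claims with $q_i=p_i$.

(a) For every $\sigma>0$, every false claim has $E^{\rm u}_\sigma(q)>0$.

(b) If $D$ also contains a cut and (A2) holds, then Theorem~\ref{thm:twostage} applies to every compact set of false claims.
\end{corollary}

\begin{IEEEproof}
The only claim in $\R p$ with $q_i=p_i$ is $p$, and $\mathcal A(p)\subset\R p$. Apply Theorem~\ref{thm:set}(b) and Corollary~\ref{cor:tree}(a).
\end{IEEEproof}

\section{Examples and Discussion}\label{sec:disc}

\subsection{The 4-bus System}

In the system of Table~\ref{tab:case}, $\Gamma(x_0)$ is the orthogonal projector onto the cycle space. Its entries are $1/2$ on the diagonal, $\pm1/4$ for adjacent lines, and $0$ for opposite lines. The true flows are $(4,4,4)$ on the path and $(4,8,12)$ on the star. So (A1) and (A2) hold for both deployments, and (A3) holds for small $\tau$. Case i is the claim $p/2$, which lies in $\mathcal A(p)$.

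On the star, cases ii and iii claim the flows $(2,5,7)$ and $(2,6,10)$. Neither is proportional to the true flows. Since $|D|-r=1$, Theorem~\ref{thm:cut} gives $d=1$.

On the path, every claim has $d=0$. Let $M$ be the $3\times3$ matrix with $2$ on the diagonal, $1$ next to it and $0$ elsewhere. It is four times the restriction of $\Gamma(x_0)$ to the path. Let $T$ be the diagonal matrix of ratios of claimed to true flows. The squared ratio in \eqref{eq:gain} at $x_0$ is $\delta^\T TMT\delta/\delta^\T M\delta$. For cases ii and iii, $T$ is $\diag(\frac12,\frac34,\frac12)$ and $\diag(\frac12,1,1)$, and $M-TMT$ equals
\[
\frac18\begin{bmatrix}12&5&0\\5&7&5\\0&5&12\end{bmatrix}
\quad\text{and}\quad
\frac12\begin{bmatrix}3&1&0\\1&0&0\\0&0&0\end{bmatrix},
\]
respectively. The first matrix is positive definite, so the gain is below one for small $\tau$. The second has a negative eigenvalue, so the gain exceeds one. Theorem~\ref{thm:rates} gives the entries of the table.

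\subsection{The 6-bus System}

The deployment $\{2,3,5,8,9\}$ used in \cite{wang} consists, in the MATPOWER numbering \cite{matpower}, of the lines 1--4, 1--5, 2--4, 3--5 and 3--6. The other six lines connect all buses, so this deployment is exposed. Moving one device from line 2--4 to line 1--2 gives a spanning tree that contains all three lines at bus 1, and is therefore masked.

\subsection{Scope of the Model}

The bound $|\lambda_B|\le1$ reflects that the attacker reads the operator's own meters. Suppose instead that its readings have noise level $\sigma_a>0$. Multiplying them by $\sigma/\sigma_a$ gives our model with $p$ replaced by $(\sigma/\sigma_a)p$. The bound becomes $|\lambda_B|\le\sigma/\sigma_a$, and the secrecy order is unchanged.

The rates are asymptotic, and their constants depend on the grid. Detection in regime (c) relies on exact knowledge of the noise law. That regime is best read as a reason to avoid exposed deployments. Our detection guarantees also assume that the injections are constant during the defense and that the device settings cannot be read directly.

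\section{Conclusion and Future Work}\label{sec:conc}

We have determined what MMTD can detect when the attacker reads and rewrites all flow measurements in real time, in the DC model with Gaussian noise and a steady, nondegenerate operating point. The attacker gains exactly one bounded scaling factor per block. When the flows on device lines stay nonzero, the other attacks fall into three regimes of detection speed, apart from one boundary case. On a 2-connected grid, all attacks other than scalings lie in the fastest regime exactly when the device lines contain a spanning tree and a cut.

Three questions remain open: the rate at gain exactly one, the effect of loads that vary between stages, and the corresponding classification in the AC model.

\end{document}
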